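\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{dsfont}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\re}{\operatorname{Re}}
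\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\Sm}{\mathcal{S}_\mu}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{PhaseLift with Nonvanishing Random Masks:\\ A Square-Root Law for Uniform Recovery\\ of Delocalized Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Li proved that PhaseLift recovers a fixed signal in $\C^n$ from $\mathcal{O}(\log n)$ random coded diffraction patterns, and that for erasure masks this order is needed even for the flat signal. We show that for nonvanishing masks and delocalized signals the rate can be lowered to about its square root, even if one draw of the masks must serve all such signals.

More precisely, let the mask entries be independent copies of a variable $d$ with $\E d=\E d^2=0$ whose modulus is bounded above and away from zero, as in the octanary ensemble. For fixed $\mu$, with high probability, $\mathcal{O}(\sqrt{\log n\log\log n})$ masks allow PhaseLift to recover simultaneously all unit vectors with $n\nm{\x}_4^4\le\mu$. Conversely, if $d$ has an atom, $\mu>1$, and $n$ is a power of two, then every method needs $\Omega(\sqrt{\log n})$ masks for this task. For the Walsh--Hadamard transform the lower bound becomes $\Omega(\sqrt{\log n\log\log n})$ and matches the upper bound. For the cyclic Fourier transform of any length and any bounded mask distribution, $L\ll\sqrt{\log n}$ masks force a noise amplification of $\exp(\Omega(\sqrt{\log n}/L))$ on the same class. The upper bound rests on a Gaussian comparison principle that is uniform in both the signal and its perturbation.
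\end{abstract}

\section{Introduction}

A far-field detector measures the squared modulus of a Fourier transform, and one such measurement rarely determines the object. In coded diffraction imaging the experiment is repeated with $L$ known masks $\D_\ell=\operatorname{diag}(d_{\ell,1},\ldots,d_{\ell,n})$ in the beam. An object $\x\in\C^n$ then produces the coded diffraction patterns (CDPs)
\begin{equation}\label{eq:cdp}
y_{k,\ell}=|(\F\D_\ell\x)_k|^2,\qquad 1\le k\le n,\quad 1\le\ell\le L,
\end{equation}
where $\F$ is the unnormalized Fourier matrix. Every mask costs one exposure, so one wants $L$ to be small.

For independent Gaussian measurements, the semidefinite program PhaseLift~\cite{CSV} recovers all signals at once from $\mathcal{O}(n)$ intensities~\cite{CL}. Similar results hold for general sub-Gaussian entries if the signal is not too peaky~\cite{KS}. There are also specially designed masks with recovery guarantees~\cite{BCM,JEH}. We consider the standard model, in which all mask entries are independent and identically distributed. In this model Cand\`es, Li, and Soltanolkotabi~\cite{CLS} showed that PhaseLift recovers a fixed signal from $\mathcal{O}(\log^4n)$ masks. Gross, Krahmer, and Kueng~\cite{GKK} lowered the count to $\mathcal{O}(\log^2n)$, and Huang and Li~\cite{HL} reached $\mathcal{O}(\log n)$. Cai, Jin, Wu, and Xia~\cite{CJWX} then proved stability to noise at the same order. In these four papers the signal is chosen before the masks, and uniform recovery is listed as an open direction in~\cite{HL}.

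The optimality of $\log n$ in~\cite{GKK,HL} is proved for erasure masks, whose entries vanish with probability $1/2$. Huang and Li point out that the obstruction applies not only to coordinate vectors but also to the flat signal $n^{-1/2}(1,\ldots,1)^\top$. With too few masks, some pixel is never illuminated, and its sign can be flipped unnoticed. This argument says nothing about the other standard ensemble, the octanary masks of~\cite{CLS}, which illuminate every pixel. That leaves the following question.
\begin{quote}
\textbf{\textit{If the masks never vanish, how many of them are needed to recover all delocalized signals from a single draw?}}
\end{quote}

We prove that $\mathcal{O}(\sqrt{\log n\log\log n})$ masks suffice, for a class of mask distributions that contains the octanary ensemble and for all signals of bounded kurtosis. We also prove that, for discrete masks and $n$ a power of two, no method succeeds with $o(\sqrt{\log n})$ masks. For the Walsh--Hadamard transform the upper bound is attained, including the iterated logarithm and the dependence on the failure probability.

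The square root has a short explanation. Among $n$ pixels one can find a coset of a subgroup, of size $k\approx(\log n)/L$, on which all $L$ masks happen to be constant. In each pattern, the indicator of this coset is visible at only $n/k$ frequencies. If $Ln/k$ is smaller than $n$ by a constant factor, some delocalized signal vanishes at all of these frequencies, and the sign of the whole coset can then be flipped unnoticed. The two conditions on $k$ are compatible when $L^2\ll\log n$.

Most of the work lies in showing that nothing worse happens. The golfing scheme of~\cite{CLS,GKK,HL} needs masks that are independent of the signal and spends at least one mask on each of about $\log n$ rounds, so we argue without a dual certificate. We first show that no vector has masked Fourier transforms much more concentrated than those of the coset above. We then show that, against any weight that is spread out to this degree, the masked Fourier coefficients of every delocalized signal look Gaussian. Positivity does the rest.

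\subsection{Problem Setup}

\paragraph{CDP Measurements.}
We index the pixels by an abelian group $G$ of order $n$ and let $\F$ be its character table. The cyclic group gives the usual discrete Fourier transform, a product of two cyclic groups gives the transform of an image, and $G=\mathbb{Z}_2^{\log_2n}$ gives the Walsh--Hadamard transform. The upper bound uses only that $|F_{k,j}|=1$ and $\F^*\F=n\I$. For a Hermitian matrix $\Z$ put
\[
\mA(\Z)_{k,\ell}:=(\F\D_\ell\Z\D_\ell^*\F^*)_{k,k},
\]
so that the data~\eqref{eq:cdp} are $\mA(\x\x^*)$.

\paragraph{Random Mask Model.}
Throughout, the $d_{\ell,j}$ are independent copies of a complex random variable $d$. The upper bound requires the following.

\begin{assumption}\label{ass}
For some $M\ge1$,
\[
\E d=0,\qquad \E d^2=0,\qquad \E|d|^2=1,\qquad M^{-1}\le|d|\le M\quad\text{almost surely}.
\]
\end{assumption}

An octanary entry is a uniform element of $\{\pm1,\pm\mathrm{i}\}$ times an independent modulus, equal to $1/\sqrt2$ with probability $4/5$ and to $\sqrt3$ otherwise. It satisfies Assumption~\ref{ass} with $M=\sqrt3$. We do not impose the condition $\E|d|^4=2$ of~\cite{CLS,HL}, so pure phase masks are also allowed.

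\paragraph{Delocalized Signals.}
For $\mu\ge1$ let
\[
\Sm:=\{\x\in\C^n:\ \nm{\x}_2=1,\ n\nm{\x}_4^4\le\mu\}.
\]
This class contains every unit vector with $\nm{\x}_\infty^2\le\mu/n$, in particular the flat signal. For a uniformly random unit vector, $n\nm{\x}_4^4\to2$ in probability. Hence $\mathcal{S}_3$ covers all but a vanishing fraction of the sphere.

\paragraph{PhaseLift Program.}
We study the feasibility problem
\begin{equation}\label{eq:PL}
\text{find }\Z\succeq0\quad\text{subject to}\quad\mA(\Z)=\mA(\x\x^*).
\end{equation}
The program in~\cite{GKK,HL} has the additional constraint $\tr(\Z)=1$. Our results hold with or without it.

\subsection{Main Theorems}

We begin with the recovery guarantee. Here $\nm{\cdot}_*$ is the trace norm.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\mu\ge1$. There are constants $C,n_0$, depending only on $M$ and $\mu$, with the following property. Let $n\ge n_0$ and $1\le\omega\le n^{1/4}$, and suppose that
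\[
L\ge C\sqrt{Q},\qquad\text{where}\quad Q:=(\omega+\log\log n)\log n.
\]
Then, with probability at least $1-n^{-\omega}$, the inequality
\begin{equation}\label{eq:stable}
\nm{\Z-\x\x^*}_*\le C\sqrt{1+\frac QL}\;\frac{\nm{\mA(\Z-\x\x^*)}_1}{nL}
\end{equation}
holds simultaneously for all $\x\in\Sm$ and all $\Z\succeq0$. In particular, $\x\x^*$ is the only solution of~\eqref{eq:PL} for every $\x\in\Sm$.
\end{theorem}

Let $\mathsf{Amb}_\mu$ be the event that there are $\x,\x'\in\Sm$ with $\x\x^*\ne\x'\x'^*$, identical measurements~\eqref{eq:cdp}, and $|x_j|=|x'_j|\le\sqrt{\mu/n}$ for all $j$. On this event no method recovers all of $\Sm$, even if it is told the modulus of every pixel.

\begin{theorem}\label{thm:lower}
Suppose that $d$ has an atom of mass $p_0\in(0,1)$, and let $\mu>1$. There are constants $c,n_0>0$, depending only on $p_0$ and $\mu$, such that the following holds whenever $n\ge n_0$ is a power of two.
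\begin{enumerate}
\item[(i)] If $L\le c\sqrt{\log n}$, then $\PP(\mathsf{Amb}_\mu)\ge1-e^{-\sqrt n}$.
\item[(ii)] If $1\le\omega\le n^{1/4}$ and $L\le c\sqrt{\omega\log n}$, then $\PP(\mathsf{Amb}_\mu)>n^{-\omega}$.
\item[(iii)] If $\F$ is the Walsh--Hadamard matrix and $L\le c\sqrt{\log n\log\log n}$, then $\PP(\mathsf{Amb}_\mu)\ge1-2n^{-1/2}$.
\end{enumerate}
\end{theorem}

The exact ambiguity uses atoms and subgroups. Without them, an obstruction survives at the same scale as a loss of stability.

\begin{theorem}\label{thm:unstable}
Let $G$ be cyclic, let $\mu>1$, and assume only that $|d|\le M$. There are constants $c,C,n_0>0$, depending only on $M$ and $\mu$, such that for all $n\ge n_0$ and $L\le c\sqrt{\log n}$, with probability at least $1-e^{-\sqrt n}$, some $\x,\x'\in\Sm$ with $\x\x^*\neq\x'\x'^*$ satisfy
\[
\frac{\nm{\mA(\x\x^*-\x'\x'^*)}_1}{nL}\le C\exp\Big(-\frac{c\sqrt{\log n}}{L}\Big)\nm{\x\x^*-\x'\x'^*}_*.
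\]
\end{theorem}

Some comments place these statements in context.

\begin{enumerate}
\item \textbf{Previous Results:}
For octanary masks and failure probability $n^{-\omega}$, the theorem of~\cite{HL} asks for $L\gtrsim\omega\log n$ and recovers one signal. Theorem~\ref{thm:upper} asks for roughly the square root of this number and recovers all of $\Sm$. It does not contain that theorem, which also covers localized signals and masks with zeros.

\item \textbf{Optimal Sampling Rate:}
Let $d$ satisfy Assumption~\ref{ass} and have an atom, let $\mu>1$, and let $n$ be a large power of two. The number of masks needed to recover all of $\Sm$ with probability $1-n^{-\omega}$, by PhaseLift or by any method, is then
\[
\Theta\Big(\sqrt{(\omega+\log\log n)\log n}\Big)
\]
in two cases. These are the Walsh--Hadamard transform with $1\le\omega\le n^{1/4}$, and any $G$ with $\log\log n\le\omega\le n^{1/4}$. For the cyclic transform and fixed $\omega$, our bounds differ by a factor of order $\sqrt{\log\log n}$.

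\item \textbf{Role of the Hypotheses:}
If $\PP(d=0)>0$, the argument of~\cite[Appendix~A]{HL} forces $L\gtrsim\log n$ for the flat signal. If the masks are octanary and $2^L<n$, two pixels have the same moduli in all masks, so two coordinate vectors are indistinguishable, as in~\cite{GKK}. Thus a sublogarithmic rate needs a restriction on the masks and one on the signals.

\item \textbf{Noise:}
Given data $\mA(\x\x^*)+\boldsymbol{e}$, minimize the $\ell_1$ misfit over $\Z\succeq0$. By~\eqref{eq:stable}, the error in trace norm is at most $2C\sqrt{1+Q/L}\,\nm{\boldsymbol{e}}_2/\sqrt{nL}$. For fixed $\omega$ and $L\asymp\log n$ the prefactor is $\mathcal{O}(\sqrt{\log\log n})$. The corresponding factor in~\cite{CJWX}, for a fixed but arbitrary signal, is $\mathcal{O}(\log^2n)$. By Theorem~\ref{thm:unstable}, for the cyclic transform any polylogarithmic prefactor in~\eqref{eq:stable} requires $L\gtrsim\sqrt{\log n}/\log\log n$.
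\end{enumerate}

\section{Proofs}

This section proves Theorem~\ref{thm:upper}. Theorems~\ref{thm:lower} and~\ref{thm:unstable} are proved in the appendices. Assumption~\ref{ass} is in force, and constants implied by $\lesssim$ may depend on $M$.

The norms $\nm{\cdot}_p$ refer to counting measure, and $\y_S$ is $\y$ with the entries outside $S$ set to zero. An \emph{array} is a function of the measurement index $\alpha=(k,\ell)$. Operations on arrays are entrywise. We write $\av(h)$ for the mean of the entries of $h$ and $\nm{h}_{L^p}:=\av(|h|^p)^{1/p}$, and we use the same normalized norms for a single pattern or a group of patterns. Let $U\y$ be the array $(\F\D_\ell\y)_k$. Parseval's identity and Fourier inversion give
\begin{equation}\label{eq:basic}
M^{-1}\nm{\y}_2\le\nm{U\y}_{L^2}\le M\nm{\y}_2,\qquad \nm{\y}_\infty\le M\nm{\F\D_\ell\y}_{L^1}.
\end{equation}
For fixed $\y$, Parseval's identity also shows that
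\begin{equation}\label{eq:lip}
(d_{\ell,j})\mapsto U\y\quad\text{is $\nm{\y}_\infty/\sqrt L$-Lipschitz from $\ell_2$ to $L^2$.}
\end{equation}
We have $\E|(U\y)_\alpha|^2=\nm{\y}_2^2$. Khintchine's inequality (see~\cite[Lemma~1]{HL}), followed by H\"older's inequality, gives
\begin{equation}\label{eq:khin}
(\E|(U\y)_\alpha|^q)^{1/q}\lesssim\sqrt q\,\nm{\y}_2\quad(q\ge2),\qquad \E|(U\y)_\alpha|\gtrsim\nm{\y}_2.
\end{equation}
For $q\ge2$ and $1/p+1/q=1$ we use the interpolation inequality
\begin{equation}\label{eq:interp}
\nm{h}_{L^p}\le\nm{h}_{L^1}^{1-2/q}\nm{h}_{L^2}^{2/q}.
\end{equation}
Finally, for $0<\epsilon\le1$, any subset of the unit ball of an $m$-dimensional complex normed space contains an $\epsilon$-net of at most $(3/\epsilon)^{2m}$ points.

\subsection{Preliminaries}

\subsubsection{Concentration and Uniform Convexity}

\begin{lemma}[Maurey~{\cite[Theorem~3]{Maurey}}]\label{lm:maurey}
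Let $\X\in\C^N$ have independent entries of modulus at most $\theta$. For convex $\Phi:\C^N\to\mathbb{R}$, put $\Phi^\square(\X):=\inf_{\y}\{\Phi(\X-\y)+\nm{\y}_2^2/(16\theta^2)\}$. Then $\E e^{\Phi^\square(\X)}\,\E e^{-\Phi(\X)}\le1$.
\end{lemma}

By Jensen's inequality, this yields
\begin{equation}\label{eq:maurey}
\E e^{\Phi^\square(\X)}\le e^{\E\Phi(\X)}.
\end{equation}
If $\Phi$ is also $\lambda$-Lipschitz, then $(t\Phi)^\square\ge t\Phi-4\theta^2\lambda^2t^2$ for $t>0$. Hence $\E e^{\pm t(\Phi-\E\Phi)}\le e^{4\theta^2\lambda^2t^2}$, and we obtain Talagrand's inequality in the form
\begin{equation}\label{eq:conc}
\PP\big(|\Phi(\X)-\E\Phi(\X)|>4\theta\lambda\sqrt u\big)\le2e^{-u}.
\end{equation}

\begin{lemma}[Ball, Carlen, and Lieb~\cite{BCL}]\label{lm:bcl}
For $1<p\le2$ and complex functions $f,g$,
\[
\Big\lVert\frac{f+g}2\Big\rVert_{L^p}^2+(p-1)\Big\lVert\frac{f-g}2\Big\rVert_{L^p}^2\le\frac{\nm{f}_{L^p}^2+\nm{g}_{L^p}^2}{2}.
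\]
\end{lemma}

Suppose that $P(f)$ is $a\nm{f}_{L^p}^2$ plus a convex function, where $a>0$, and that $f_*$ minimizes $P$ on a convex set. Comparing $f_*$ with $(f+f_*)/2$ and using $p-1\ge1/q$, we find that on this set
\begin{equation}\label{eq:strong}
P(f)\ge P(f_*)+\frac{a}{2q}\nm{f-f_*}_{L^p}^2.
\end{equation}

\subsubsection{A Uniform Bound for Seminorms}

\begin{lemma}\label{lm:semi}
Let $\Gamma$ be a fixed seminorm on arrays with $\Gamma(h)\le\sqrt L\nm{h}_{L^2}$. Let $J$ be a set of pixels, and suppose that $\E\Gamma(U\y)\le b\nm{\y}_2$ for all $\y$ supported on $J$. For $u\ge0$, with probability at least $1-2e^{-u}$, all such $\y$ satisfy
\[
\Gamma(U\y)\lesssim(1+b)\,n^{1/6}\nm{\y}_3+\sqrt u\,\nm{\y}_\infty.
\]
\end{lemma}

\begin{proof}
For every $k\ge1$ and every $k$-subset of $J$, take a $1/2$-net of the $\ell_\infty$ unit ball on that subset. For given $k$ these nets have at most $(36en/k)^k$ points in total. Apply~\eqref{eq:lip} and~\eqref{eq:conc} to each point, with $u+k\log(72en/k)$ in place of $u$. The failure probabilities sum to at most $2e^{-u}$. The supremum of a seminorm on a unit ball is at most twice its maximum on a $1/2$-net. Also $\sqrt{k\log(72en/k)}\lesssim\sqrt n(k/n)^{5/12}$. So every $\y$ supported on $k$ points of $J$ satisfies
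\[
\Gamma(U\y)\lesssim\nm{\y}_\infty\big((1+b)\sqrt n\,(k/n)^{5/12}+\sqrt u\big).
\]
For general $\y$ put $\beta:=n^{1/6}\nm{\y}_3$. Split $\y$ into the pieces on which $t/2<|y_j|\le t$, for $t=2^{-i}\nm{\y}_\infty$ and $i\ge0$. The piece at height $t$ has $k/n\le\min\{1,(2\beta/(t\sqrt n))^3\}$. The claim follows because
\[
\sum_t t\sqrt n\,\min\Big\{1,\Big(\frac{2\beta}{t\sqrt n}\Big)^{5/4}\Big\}\lesssim\beta,\qquad\sum_tt=2\nm{\y}_\infty.\qedhere
\]
\end{proof}

\subsubsection{A Deterministic Recovery Criterion}

Our criterion looks at the measurements where the signal is weak. Such measurements also underlie the null initialization of~\cite{CFL}.

\begin{definition}\label{def:reg}
A unit vector $\x$, with $g:=U\x$, is \emph{$\eta$-regular} if
\begin{equation}\label{eq:R1}
\av\big(\ind_{\{|g|\le3\eta\}}\big)\le17\eta^2
\end{equation}
and if, for every $\z\perp\x$, the array $f:=U\z$ satisfies
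\begin{equation}\label{eq:R2}
\av\big(|f|\,\ind_{\{|g|\le3\eta,\ \re(\bar gf)\ge\eta|f|\}}\big)\ge\frac{\eta^2}{8}\nm{f}_{L^1}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:det}
There are $\eta_0,\eta_1,\eta_2\in(0,1/6]$, depending only on $M$, with the following property. Suppose that $\x$ is regular for these three values, that $R\ge1$, and that $\nm{\z}_2\le R\nm{U\z}_{L^1}$ for all $\z$. Then every $\Z\succeq0$ satisfies
\[
\nm{\Z-\x\x^*}_*\lesssim R\,\nm{\mA(\Z-\x\x^*)}_{L^1}.
\]
\end{proposition}

\begin{proof}
Write $\Z-\x\x^*=t\x\x^*+\x\z^*+\z\x^*+\W$. Here $t$ is real, $\z\perp\x$, and $\W\succeq0$ is the compression of $\Z$ to $\x^\perp$. Put $g:=U\x$, $f:=U\z$, $a:=\sqrt{\mA(\W)}$, $e:=\mA(\Z-\x\x^*)$, and $E:=\nm{e}_{L^1}$. Then
\begin{equation}\label{eq:ident}
e=t|g|^2+2\re(\bar gf)+a^2.
\end{equation}

We first bound $t$ in terms of $f$. For either sign of $t$,
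\[
\big(a-\sqrt{|t|}\,|g|\big)^2\le\big|a^2+t|g|^2\big|\le2|g||f|+|e|.
\]
Since $\nm{g}_{L^1}\le M$, the Cauchy--Schwarz inequality gives
\[
\rho:=\big\lVert a-\sqrt{|t|}\,|g|\big\rVert_{L^1}\le\sqrt{2M\nm{f}_{L^1}}+\sqrt E.
\]
With $\eta_0:=1/6$, condition~\eqref{eq:R1} shows that $|g|>1/2$ on more than half of the entries, so $\nm{g}_{L^1}\ge1/4$. As in the randomized rounding of semidefinite programs, let $\w$ be a centered circular Gaussian vector with covariance $\W$. Then $\w\perp\x$ and $\E_{\w}|U\w|=(\sqrt\pi/2)a$. Apply~\eqref{eq:R2} to $\w$, drop the condition on the real part, and average over $\w$. This gives the middle inequality in
\[
\frac{\eta_1^2}8\Big(\frac{\sqrt{|t|}}4-\rho\Big)\le\frac{\eta_1^2}{8}\av(a)\le\av\big(a\ind_{\{|g|\le3\eta_1\}}\big)\le51\eta_1^3\sqrt{|t|}+\rho,
\]
and the last one follows from~\eqref{eq:R1}. For $\eta_1:=1/3264$ we get $\eta_1^2\sqrt{|t|}\le128\rho$. Hence, for some $B=B(M)\ge1$,
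\begin{equation}\label{eq:t}
|t|\le B(\nm{f}_{L^1}+E).
\end{equation}

Next we bound $f$ in terms of $t$. On the set in~\eqref{eq:R2} with $\eta=\eta_2$, identity~\eqref{eq:ident} and $a^2\ge0$ give $2\eta_2|f|\le|e|+9\eta_2^2|t|$. Integrating over this set, we obtain
\[
\frac{\eta_2^3}4\nm{f}_{L^1}\le E+153\eta_2^4|t|.
\]
Take $\eta_2:=1/(1224B)$ and insert~\eqref{eq:t}. It follows that $\nm{f}_{L^1}+|t|\lesssim E$, and so $\nm{\z}_2\lesssim RE$. By~\eqref{eq:basic} and~\eqref{eq:ident},
\[
\tr(\W)\le M^2\av(a^2)\lesssim E+|t|+\nm{\z}_2\lesssim RE.
\]
This suffices, because $\nm{\Z-\x\x^*}_*\le|t|+2\nm{\z}_2+\tr(\W)$.
\end{proof}

\subsection{Spreading of Masked Fourier Transforms}

We now bound the parameter $R$ of Proposition~\ref{prop:det}. The estimate is an analogue, for masks, of the theorems of Bourgain, of Talagrand~\cite{Tal}, and of Gu\'edon, Mendelson, Pajor, and Tomczak-Jaegermann~\cite{GMPT} on random sets of characters. From that work we take the use of $L^p$ with $p$ near $1$ and of points of minimal norm. Approximation at one scale of magnitude at a time appears in Haviv and Regev~\cite{HR}. The encoding below is a potential argument of the boosting type; compare~\cite{Lee}.

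\begin{proposition}\label{prop:spread}
Let $n\ge3$, $L\ge2$, $\omega\ge1$, and $Q=(\omega+\log\log n)\log n$. With probability at least $1-\frac12n^{-\omega}$,
\[
\nm{\z}_2\lesssim\sqrt{1+Q/L}\;\nm{U\z}_{L^1}\qquad\text{for all }\z\in\C^n.
\]
\end{proposition}

\begin{proof}
Let $q\ge4$, $1/p+1/q=1$, and $u\ge0$. We show that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:Lp}
\nm{\z}_2^2\lesssim\Big(q^2+\frac{u+q\log n}{L}\Big)\nm{U\z}_{L^p}^2\qquad\text{for all }\z.
\end{equation}
Condition on the first $\lceil L/2\rceil$ masks, and let $N(\y)$ be the normalized $L^p$ norm of the corresponding part of $U\y$. By~\eqref{eq:basic}, $\nm{\y}_\infty\le MN(\y)$. Let $\mathcal{B}$ index the other masks, so that $|\mathcal{B}|\ge L/3$.

\textbf{Step 1. Encoding.}
Let $N(\z)\le2$ and put $\theta_i:=2M\cdot2^{-i}$. We maintain a closed convex set $\mathcal{K}\ni\z$ and its point $\y$ of least $N$-norm. Initially $\mathcal{K}=\C^n$ and $\y=\y^{(0)}=0$. Stage $i=1,2,\ldots$ repeats the following move as long as $\nm{\z-\y}_\infty>\theta_i$. Choose $j$ and $\zeta\in\{\pm1,\pm\mathrm{i}\}$ with $\re\zeta(z_j-y_j)\ge\theta_i/2$, intersect $\mathcal{K}$ with the half-space $\{\y':\re\zeta(y'_j-y_j)\ge\theta_i/2\}$, and update $\y$.

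A move at stage $i$ displaces $\y$ by at least $2^{-i}$ in the norm $N$. By~\eqref{eq:strong}, it raises $N(\y)^2$ by at least $4^{-i}/(2q)$. Since $N(\y)^2\le N(\z)^2\le4$, the numbers $m_i$ of moves in the stages satisfy $\sum_i4^{-i}m_i\le8q$. Let $\y^{(i)}$ be the point reached at the end of stage $i$. Then $\nm{\z-\y^{(i)}}_\infty\le\theta_i$ for all $i\ge0$.

The \emph{record} of the first $i$ stages lists the pairs $(j,\zeta)$, with a separator after each stage. It is a word of length $s_i:=i+m_1+\cdots+m_i$ over $4n+1$ letters, and it determines $\y^{(1)},\ldots,\y^{(i)}$. Moreover,
\begin{equation}\label{eq:length}
\sum_{i\ge1}4^{-i}s_i\lesssim q.
\end{equation}

Let $S_i$ be the set of $j$ for which $i$ is the first index with $|y_j^{(i)}|\ge2\theta_i$, and put $\w_i:=(\y^{(i)})_{S_i}$. Both are determined by the record of the first $i$ stages. For $j\in S_i$ we have $|z_j|\le3\theta_{i-1}$, so $\nm{\w_i}_\infty\le7\theta_i$. For large $i_*$, the sets $S_1,\ldots,S_{i_*}$ partition the support of $\z$. The vector $\w:=\sum_{i\le i_*}\w_i$ then satisfies
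\begin{equation}\label{eq:wz}
|z_j-w_j|\le|w_j|/2\qquad\text{for every }j.
\end{equation}

\textbf{Step 2. Testing a Record.}
Fix a record of $i$ stages that arises in this way, and fix $\ell\in\mathcal{B}$. With $a>0$ chosen below, define
\[
J_{\ell,i}(\bxi):=\re\big(\bxi^*\D_\ell(\w_1+\cdots+\w_i)\big)-a\nm{\F\bxi}_{L^p}^2-\tfrac19\nm{\bxi_{S_1\cup\cdots\cup S_i}}_2^2
\]
and $\Psi_{\ell,i}:=\max_{\bxi\in\C^n}J_{\ell,i}(\bxi)$. Then $\Psi_{\ell,i}\ge0$ and $\Psi_{\ell,0}=0$.

Condition on the entries of $\D_\ell$ outside $S_i$. This fixes $J_{\ell,i-1}$ and its maximizer $\bxi_*$. For $\X$ supported on $S_i$, consider the convex function
\[
\Phi(\X):=\max_{\bxi}\{J_{\ell,i-1}(\bxi)+\re(\bxi^*\X)\}-\Psi_{\ell,i-1}.
\]
By~\eqref{eq:strong}, $J_{\ell,i-1}(\bxi)\le\Psi_{\ell,i-1}-\frac a{2q}\nm{\F(\bxi-\bxi_*)}_{L^p}^2$. By Parseval's identity and H\"older's inequality, $|(\bxi-\bxi_*)^*\X|\le\nm{\F(\bxi-\bxi_*)}_{L^p}\nm{\F\X}_{L^q}$. Therefore
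\[
\Phi(\X)\le\re(\bxi_*^*\X)+\frac{q}{2a}\nm{\F\X}_{L^q}^2.
\]
Take $\X=\D_\ell\w_i$, and let $a$ be $q^2$ times a large constant depending on $M$. Then~\eqref{eq:khin} gives $\E\Phi(\X)\le\nm{\w_i}_2^2/(16M^2)$.

For $\y$ supported on $S_i$ we have $\re(\bxi^*\y)-\frac19\nm{\bxi_{S_i}}_2^2\le\frac94\nm{\y}_2^2$. Hence
\[
\Psi_{\ell,i}-\Psi_{\ell,i-1}\le\inf_{\y}\big\{\Phi(\X-\y)+\tfrac94\nm{\y}_2^2\big\}.
\]
The entries of $\X$ are bounded by $7M\theta_i$. Applying~\eqref{eq:maurey} to $t_i\Phi$, with $t_i:=(42M\theta_i)^{-2}\gtrsim4^i$, we obtain
\[
\E e^{t_i\Delta_{\ell,i}}\le1,\qquad\text{where}\quad\Delta_{\ell,i}:=\Psi_{\ell,i}-\Psi_{\ell,i-1}-\frac{\nm{\w_i}_2^2}{16M^2}.
\]
The masks in $\mathcal{B}$ are independent. By Markov's inequality,
\begin{equation}\label{eq:record}
\sum_{\ell\in\mathcal{B}}\Delta_{\ell,i}\le\frac{u+s_i\log(8n+2)}{t_i}
\end{equation}
except with probability $e^{-u}(8n+2)^{-s_i}$. There are at most $(4n+1)^s$ records of length $s$. So~\eqref{eq:record} holds for all records at once with probability at least $1-e^{-u}$.

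\textbf{Step 3. Summing over Scales.}
On this event let $\nm{U\z}_{L^p}=1$, so that $N(\z)\le2$. Sum~\eqref{eq:record} over the records of $\z$ and use~\eqref{eq:length}. This gives
\[
\frac1{|\mathcal{B}|}\sum_{\ell\in\mathcal{B}}\Psi_{\ell,i_*}\le\frac{\nm{\w}_2^2}{16M^2}+C(M)\,\frac{u+q\log n}{L}.
\]
At least half of the $\ell\in\mathcal{B}$ have $\nm{\F\D_\ell\z}_{L^p}\le6$. For those, choose $\bxi=\D_\ell\z$. By~\eqref{eq:wz}, $\re(\bar z_jw_j)-|z_j|^2/9\ge|w_j|^2/4$, so $\Psi_{\ell,i_*}\ge\nm{\w}_2^2/(4M^2)-36a$. The remaining terms are nonnegative. Thus the average is at least $\nm{\w}_2^2/(8M^2)-18a$. Since $\nm{\z}_2\le\frac32\nm{\w}_2$, this proves~\eqref{eq:Lp}.

\textbf{Step 4. Passing to $L^1$.}
Take $u=\omega\log n+\log2$ and $q=4+\log(1+Q/L)$. Then $u+q\log n\lesssim Q$ and $q^2\lesssim1+Q/L$. So~\eqref{eq:Lp} gives $\nm{\z}_2\le\Lambda\nm{U\z}_{L^p}$ with $\Lambda\lesssim\sqrt{1+Q/L}$. By~\eqref{eq:interp} and~\eqref{eq:basic},
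\[
\nm{\z}_2\le\Lambda(M\Lambda)^{2/(q-2)}\nm{U\z}_{L^1},
\]
and $(M\Lambda)^{2/(q-2)}\lesssim1$ by the choice of $q$.
\end{proof}

\subsection{Uniform Gaussian Comparison}

Let $\gamma$ be a standard complex Gaussian variable, with density $\pi^{-1}e^{-|\zeta|^2}$. Let $\psi:\C\to[0,1]$ be smooth and compactly supported, and put $\kappa:=\E\psi(\gamma)$. Define
\[
\varphi(g,f):=|f|\Big(\psi\big(g\bar f/|f|\big)-\kappa\Big),\qquad\varphi(g,0):=0.
\]
Then $|\varphi(g,f)|\le|f|$, and rotation invariance gives $\E\varphi(\gamma,f)=0$ for every $f$. With constants depending on $\psi$,
\begin{equation}\label{eq:philip}
|\varphi(g,f)-\varphi(g',f)|\lesssim|f||g-g'|,\qquad|\varphi(g,f)-\varphi(g,f')|\lesssim|f-f'|.
\end{equation}
For the second bound, differentiate in polar coordinates and note that $|\zeta||\nabla\psi(\zeta)|$ is bounded.

The next proposition says that $U\x$, with its phase measured relative to $U\z$, looks Gaussian under the weight $|U\z|$. Both vectors may depend on the masks. It is essential that the condition $L\ge C_1R^2$ contains no logarithmic factor.

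\begin{proposition}\label{prop:gauss}
For every $\varepsilon>0$ there is $C_1=C_1(\varepsilon,\psi,M,\mu)$ with the following property. If $C_1\le R\le n^{1/4}$ and $L\ge C_1R^2$, then with probability at least $1-3e^{-n^{1/3}}$, every $\x\in\Sm$ satisfies
\begin{enumerate}
\item[(a)] $|\av\psi(U\x)-\kappa|\le\varepsilon$;
\item[(b)] $|\av\varphi(U\x,U\z)|\le\varepsilon\nm{U\z}_{L^1}$ for all $\z\perp\x$ with $\nm{\z}_2\le R\nm{U\z}_{L^1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose three large parameters in the order $K$, $\tau$, $C_1$, and put $\delta:=\tau^{-1/3}$. Implied constants may depend on $\psi,M,\mu$, and they depend on $K$ only when this is marked. A quantity is $o(1)$ if it tends to zero as $C_1\to\infty$, uniformly in all other data, for fixed $K$ and $\tau$. Note that $R$, $L/R^2$, and $\sqrt n/R$ are all at least $C_1$. We take $C_1$ so large that the finitely many $o(1)$ terms below are at most $\delta$.

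\textbf{Step 1. Nets and Good Events.}
Call a set $S$ of pixels \emph{small} if $|S|\le nR^{-3/2}$. For each small $S$, fix
\begin{itemize}
\item a $1/R$-net $\{\z^\circ\}$, in $\ell_2$, of the vectors supported on $S$ with $\nm{\cdot}_2\le R$;
\item a $1/\tau$-net $\{\bv^\circ\}$, in $\ell_2$, of the vectors supported on $S^c$ with $\nm{\cdot}_2\le1$ and $\nm{\cdot}_\infty\le R/\sqrt n$;
\item a $1/(\tau\sqrt n)$-net $\{\x^\circ\}$, in $\ell_\infty$, of the vectors supported on $S^c$ with $\nm{\cdot}_\infty\le\tau/\sqrt n$.
\end{itemize}
There are at most $\exp(CnR^{-3/2}\log R)\le e^{n/R}$ pairs $(S,\z^\circ)$, and at most $(3\tau)^{6n}$ quadruples $(S,\z^\circ,\bv^\circ,\x^\circ)$. Write $h:=U\z^\circ$. This array depends only on the mask entries in $S$, and $\nm{h}_{L^2}\le MR\le\sqrt L$. Let $\E_S$ denote expectation conditional on those entries. We use three events.

First, consider the seminorm
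\[
\Gamma_0(g):=\sup\{\av(|f||g|):\nm{f}_{L^1}\le1,\ \nm{f}_{L^2}\le MR\}.
\]
It is at most $\sqrt L\nm{g}_{L^2}$, and by~\eqref{eq:interp} it is at most $(MR)^{1/24}\nm{g}_{L^{48}}$. Lemma~\ref{lm:semi} with $u=n^{1/3}$, together with~\eqref{eq:khin}, gives
\begin{equation}\label{eq:E1}
\Gamma_0(U\y)\lesssim R^{1/24}n^{1/6}\nm{\y}_3+n^{1/6}\nm{\y}_\infty\qquad\text{for all }\y,
\end{equation}
except with probability $2e^{-n^{1/3}}$.

Second, for each pair $(S,\z^\circ)$, condition on the entries in $S$. Apply Lemma~\ref{lm:semi} to $g\mapsto\av(|h||g|)$ with $J=S^c$, $b=\nm{h}_{L^1}$, and $u=2n/R$. Except with probability $2e^{-n/R}$, all pairs and all $\y$ supported on $S^c$ satisfy
\begin{equation}\label{eq:E2}
\av(|h||U\y|)\lesssim(1+\nm{h}_{L^1})\,n^{1/6}\nm{\y}_3+\sqrt{n/R}\,\nm{\y}_\infty.
\end{equation}

Third, fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,\infty)$ and equal to $1$ on $[1/K,2K]$. For each index $\alpha$ define a function on $\C^2$ by
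\[
\varphi_\alpha(g,e):=
\begin{cases}
\varphi(g,h_\alpha),&|h_\alpha|>K,\\
\varphi(g,h_\alpha+e)\,\chi(|h_\alpha+e|),&|h_\alpha|\le K.
\end{cases}
\]
It is smooth, its derivatives of orders one to three are $\lesssim_K1+|h_\alpha|$, and $\E\varphi_\alpha(\gamma,e)=0$ for every $e$.

A smooth compactly supported function on a Euclidean space becomes convex when a large multiple of $\sqrt{1+|\cdot|^2}$ is added. It is therefore a difference of two convex Lipschitz functions. Apply this to $\psi$, to $|f|\chi(|f|)$, and to $|f|\chi(|f|)\psi(g\bar f/|f|)$. We see that $\av\varphi_\alpha(g_\alpha,e_\alpha)$ is a difference of two convex functions of the arrays $(g,e)$, each with increments
\[
\lesssim_K\av\big((1+|h|)|g-g'|+|e-e'|\big)\lesssim R\nm{g-g'}_{L^2}+\nm{e-e'}_{L^2}.
\]
Substitute $(g,e)=(U\x^\circ,U\bv^\circ)$. By~\eqref{eq:lip}, we obtain convex functions of the mask entries outside $S$ with Lipschitz constant $\lesssim_K\tau R/\sqrt{nL}$. Now use~\eqref{eq:conc} with $u=n+6n\log(3\tau)$. The deviation is $\lesssim_K\tau\sqrt{\log(3\tau)}\,R/\sqrt L=o(1)$. The same argument applies to the other two quantities below. Hence, except with probability $10e^{-n}$, for every quadruple each of
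\begin{equation}\label{eq:E3}
\av\varphi_\alpha\big((U\x^\circ)_\alpha,(U\bv^\circ)_\alpha\big),\qquad\nm{h+U\bv^\circ}_{L^1},\qquad\av\psi(U\x^\circ)
\end{equation}
is within $o(1)$ of its $\E_S$-mean. The three failure probabilities sum to at most $3e^{-n^{1/3}}$. From now on we assume that all three events hold.

\textbf{Step 2. Choice of the Small Set.}
Let $\x$ and $\z\ne0$ be as in (b), scaled so that $\nm{U\z}_{L^1}=1$. Start with $S:=\{j:|x_j|>R^{2/5}/\sqrt n\}$, which has at most $\mu nR^{-8/5}$ elements. As long as
\[
\nm{\z_{S^c}}_2>1/R\quad\text{and}\quad\nm{\z_{S^c}}_\infty>R\nm{\z_{S^c}}_2/\sqrt n,
\]
add to $S$ the position of a largest entry of $\z_{S^c}$. Each addition multiplies $\nm{\z_{S^c}}_2^2$ by at most $1-R^2/n$. Since $\nm{\z}_2\le R$, there are at most $1+4nR^{-2}\log R$ additions. So the final set $S$ is small.

Put $\bv:=\z_{S^c}$ if $\nm{\z_{S^c}}_2>1/R$, and $\bv:=0$ otherwise. Then divide $\z$ and $\bv$ by $\max\{1,\nm{\bv}_2\}$, which does not affect (b). We now have
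\begin{equation}\label{eq:normal}
\max\{\nm{U\z}_{L^1},\nm{\bv}_2\}=1,\quad\nm{\z}_2\le R,\quad\nm{\bv}_\infty\le\frac R{\sqrt n},\quad\nm{\z_{S^c}-\bv}_2\le\frac1R.
\end{equation}
Let $\z^\circ$ and $\bv^\circ$ be net points nearest to $\z_S$ and $\bv$, and put $f^\circ:=h+U\bv^\circ$. Then
\begin{equation}\label{eq:fo}
\nm{U\z-f^\circ}_{L^2}\lesssim\delta,\qquad\nm{h}_{L^1}\lesssim1.
\end{equation}
Delete from $\x_{S^c}$ the entries of modulus above $\tau/\sqrt n$, and let $\x^\circ$ be a net point nearest to the result. The cubes of the deleted moduli sum to at most $\mu/(\tau\sqrt n)$. So $\x':=\x_{S^c}-\x^\circ$ satisfies
\begin{equation}\label{eq:xprime}
\nm{\x'}_2\le n^{1/6}\nm{\x'}_3\lesssim\delta,\qquad\nm{\x'}_\infty\le2R^{2/5}/\sqrt n.
\end{equation}

\textbf{Step 3. Removing the Signal on $S$.}
Let $\y$ be supported on $S$ with $|y_j|\le M^2|x_j|$. Since $\x\in\Sm$, H\"older's inequality gives
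\[
\nm{\y}_2\le n^{1/6}\nm{\y}_3\lesssim(|S|/n)^{1/12}\le R^{-1/8},\qquad\nm{\y}_\infty\lesssim n^{-1/4}.
\]
By~\eqref{eq:normal} and~\eqref{eq:E1},
\begin{equation}\label{eq:xS}
\av(|U\y||U\z|)\le\Gamma_0(U\y)\lesssim R^{-1/12}+n^{-1/12}=o(1).
\end{equation}
This applies to $\y=\x_S$. It also applies to the vector with entries $y_j=x_j/(L^{-1}\sum_\ell|d_{\ell,j}|^2)$ for $j\in S$, for which $\av(\overline{U\y}\,U\z)=\x_S^*\z$. Hence $\x_S^*\z=o(1)$. As $\x\perp\z$, also $\x_{S^c}^*\z_{S^c}=o(1)$. With~\eqref{eq:normal} and~\eqref{eq:xprime}, this yields
\begin{equation}\label{eq:orth}
|(\x^\circ)^*\bv^\circ|\lesssim\delta,\qquad\big|\nm{\x^\circ}_2-1\big|\le\nm{\x-\x^\circ}_2\lesssim\delta.
\end{equation}

\textbf{Step 4. Reduction to the Nets.}
Replace $\x$ by $\x_{S^c}$, then $U\z$ by $f^\circ$, and then $\x_{S^c}$ by $\x^\circ$. By~\eqref{eq:philip},
\begin{align*}
&|\av\varphi(U\x,U\z)-\av\varphi(U\x^\circ,f^\circ)|\\
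&\qquad\lesssim\av(|U\x_S||U\z|)+\nm{U\z-f^\circ}_{L^1}+\av(|h||U\x'|)+\av(|U\bv^\circ||U\x'|)\lesssim\delta.
\end{align*}
The first two terms are bounded by~\eqref{eq:xS} and~\eqref{eq:fo}. The third is $\lesssim\delta+R^{-1/10}$ by~\eqref{eq:E2} and~\eqref{eq:xprime}. The fourth is at most $M^2\nm{\x'}_2$.

Next, with $g=U\x^\circ$ and $e=U\bv^\circ$, replace $\varphi(g_\alpha,h_\alpha+e_\alpha)$ by $\varphi_\alpha(g_\alpha,e_\alpha)$. Where $|h_\alpha|>K$, the error is $\lesssim|e_\alpha|$. These indices have proportion $\lesssim1/K$, so by Cauchy--Schwarz they contribute $\lesssim K^{-1/2}$ to the average. Where $|h_\alpha|\le K$, the error is at most $(1+2|e_\alpha|^2)/K$, because $|h_\alpha+e_\alpha|>2K$ forces $|e_\alpha|>K$. Thus $\av\varphi(U\x,U\z)$ differs from the first quantity in~\eqref{eq:E3} by $\lesssim\delta+K^{-1/2}$.

\textbf{Step 5. The Conditional Means.}
For $\alpha=(k,\ell)$ and fixed net points,
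\[
(g_\alpha,e_\alpha)=\sum_{j\notin S}d_{\ell,j}F_{k,j}\,(x^\circ_j,v^\circ_j).
\]
By Assumption~\ref{ass}, $d$ and $\gamma$ have the same mean and covariance as random vectors in $\mathbb{R}^2$. Following Lindeberg, replace the $d_{\ell,j}$ one at a time by independent copies of $\gamma$. By Taylor's formula, $\E_S\varphi_\alpha(g_\alpha,e_\alpha)$ changes by
\[
\lesssim_K(1+|h_\alpha|)\sum_j(|x_j^\circ|+|v_j^\circ|)^3\lesssim(1+|h_\alpha|)\frac{\tau+R}{\sqrt n}=(1+|h_\alpha|)\,o(1).
\]
The resulting Gaussian pair has the law of $(\nm{\x^\circ}_2\gamma,\ \beta\gamma+\sigma\gamma')$. Here $\gamma'$ is an independent copy of $\gamma$, $\sigma\ge0$, and $|\beta|\lesssim\delta$ by~\eqref{eq:orth}. Replacing this pair by $(\gamma,\sigma\gamma')$ costs $\lesssim_K(1+|h_\alpha|)\delta$, and $\E\varphi_\alpha(\gamma,\sigma\gamma')=0$. Average over $\alpha$ and use $\nm{h}_{L^1}\lesssim1$. Together with Step~4 and~\eqref{eq:E3}, this gives
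\begin{equation}\label{eq:final}
|\av\varphi(U\x,U\z)|\le CK^{-1/2}+C_K\delta.
\end{equation}

It remains to bound $\nm{U\z}_{L^1}$ from below. If $e'_\alpha$ is an independent copy of $e_\alpha$, then by~\eqref{eq:khin},
\[
\E_S|h_\alpha+e_\alpha|\ge\tfrac12\E|e_\alpha-e'_\alpha|\ge\tfrac12\E|e_\alpha|\gtrsim\nm{\bv^\circ}_2.
\]
So~\eqref{eq:E3} and~\eqref{eq:fo} give $\nm{U\z}_{L^1}\ge c\nm{\bv}_2-C\delta$. In view of~\eqref{eq:normal}, $\nm{U\z}_{L^1}\gtrsim1$ once $\tau$ is large. Choosing $K$ and then $\tau$ large in~\eqref{eq:final} proves (b).

For (a), take $S$ to be the initial set of Step~2 and define $\x^\circ$ as before. Again $\nm{\x-\x^\circ}_2\lesssim\delta$, so $|\av\psi(U\x)-\av\psi(U\x^\circ)|\lesssim\delta$. The same replacement argument gives $|\E_S\av\psi(U\x^\circ)-\kappa|\lesssim\delta$. Now (a) follows from~\eqref{eq:E3}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

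Let $\eta\le1/6$ be one of the three values in Proposition~\ref{prop:det}. Choose smooth functions $\psi_1,\psi_2:\C\to[0,1]$ as follows. The function $\psi_1$ equals $1$ on $\{|\zeta|\le3\eta\}$ and vanishes outside $\{|\zeta|\le4\eta\}$. The function $\psi_2$ equals $1$ on $\{|\zeta-2\eta|\le\eta/2\}$ and vanishes outside $\{|\zeta-2\eta|\le\eta\}$. Then
\[
\E\psi_1(\gamma)\le16\eta^2,\qquad\E\psi_2(\gamma)\ge\frac{\eta^2}4e^{-9\eta^2}\ge\frac{\eta^2}6.
\]
Let $C_1$ be the largest constant that Proposition~\ref{prop:gauss} gives for these six functions, with $\varepsilon=\eta^2/24$.

Put $R:=C_2\sqrt{1+Q/L}$, where $C_2$ exceeds $1$, $C_1$, and the constant in Proposition~\ref{prop:spread}. If $L\ge C\sqrt Q$, then
\[
\frac{R^2}{L}=C_2^2\Big(\frac1L+\frac Q{L^2}\Big)\le C_2^2\Big(\frac1C+\frac1{C^2}\Big)\le\frac1{C_1}
\]
for large $C$. Also $R\le C_2(1+\sqrt Q)^{1/2}\le n^{1/4}$ for large $n$, since $\omega\le n^{1/4}$. Hence Proposition~\ref{prop:spread} and the six instances of Proposition~\ref{prop:gauss} hold together, except with probability
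\[
\tfrac12n^{-\omega}+18e^{-n^{1/3}}\le n^{-\omega}.
\]

On this event $\nm{\z}_2\le R\nm{U\z}_{L^1}$ for all $\z$, so part (b) applies to every $\z\perp\x$. Part (a) for $\psi_1$ gives~\eqref{eq:R1}. On the support of $\psi_2$ we have $|\zeta|\le3\eta$ and $\re\zeta\ge\eta$, so part (b) for $\psi_2$ gives~\eqref{eq:R2}. Thus every $\x\in\Sm$ is regular for all three values of $\eta$, and Proposition~\ref{prop:det} yields~\eqref{eq:stable}.\qed

\section{Discussion}

For masks satisfying Assumption~\ref{ass}, PhaseLift recovers all delocalized signals from $\mathcal{O}(n\sqrt{\log n\log\log n})$ intensities. For discrete masks and $n$ a power of two, the exponent $1/2$ of $\log n$ cannot be lowered by any method. Part (iii) of Theorem~\ref{thm:lower} shows that the iterated logarithm cannot be removed by an argument that uses only the orthogonality of $\F$ and the modulus of its entries.

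Three questions remain. First, we do not know whether $\mathcal{O}(\sqrt{\log n})$ masks suffice for the cyclic transform. Only Proposition~\ref{prop:spread} would have to be improved. Second, for prime $n$ we prove instability below the square-root scale, but not exact ambiguity. Third, we have made no attempt to optimize the dependence on $\mu$, which must grow with $\mu$ because $\mathcal{S}_n$ is the whole sphere.

\appendix

\section{Mask Lower Bound}

Throughout the appendices, $\lambda:=1-1/\mu\in(0,1)$. Both constructions use a standard extreme point argument.

\begin{lemma}\label{lm:flat}
Every subspace $V\subset\C^n$ of codimension at most $\lambda n$ contains a vector $\bu$ with $\nm{\bu}_\infty\le1$ and $\nm{\bu}_2^2\ge n/\mu$.
\end{lemma}

\begin{proof}
Let $\bu$ be an extreme point of $V\cap\{\nm{\cdot}_\infty\le1\}$. If more than $\lambda n$ entries had modulus below $1$, then $V$ would contain a nonzero vector supported on them. We could move $\bu$ in both directions along that vector, a contradiction. So at least $n/\mu$ entries have modulus $1$.
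\end{proof}

\begin{lemma}\label{lm:coset}
Let $H\subset G$ be a subgroup of order $k$, where $2L/\lambda\le k\le\lambda n/2$. If there is a coset $T$ of $H$ on which every mask is constant, then $\mathsf{Amb}_\mu$ occurs.
\end{lemma}

\begin{proof}
Let $\bv$ be the indicator of $T$. Each $\F\D_\ell\bv$ is a multiple of $\F\bv$. It is therefore supported on the set $H^\perp$ of the $n/k$ characters that are trivial on $H$. Consider the linear conditions
\[
\bu=0\ \text{ on }T,\qquad\F\D_\ell\bu=0\ \text{ on }H^\perp\quad(1\le\ell\le L).
\]
There are $k+Ln/k\le\lambda n$ of them, so Lemma~\ref{lm:flat} provides a solution $\bu$. The vectors $\F\D_\ell\bu$ and $\F\D_\ell\bv$ have disjoint supports. Hence $\bu+\bv$ and $\bu-\bv$ have the same diffraction patterns. Since $\bu$ and $\bv$ are nonzero and have disjoint supports, these two vectors are not proportional, and their entries have equal moduli. The moduli are at most $1$, and the squared norm is at least $n/\mu$. Normalizing gives the required pair.
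\end{proof}

Cosets inside dense sets are a classical obstruction to the equivalence of $L^1$ and $L^2$ norms; see the example of Bourgain presented in~\cite{GMPT}. The second moment count in part (iii) follows the idea that B{\l}asiok et al.~\cite{BLLMR} used for subsampled Hadamard matrices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=2^r$ be the least power of two with $k\ge2L/\lambda$. Then $k<4L/\lambda$, and in all three cases $k\le\lambda n/2$ for large $n$. Call a pixel \emph{marked} if all $L$ masks take the value of the atom there. Pixels are marked independently with probability $\rho:=p_0^L$. By Lemma~\ref{lm:coset}, it suffices to find a coset of size $k$ that is entirely marked.

The group $G$ has a subgroup of order $k$, and its $n/k$ cosets are disjoint. Each is entirely marked with probability
\[
\rho^k\ge\exp\big(-4\lambda^{-1}L^2\log(1/p_0)\big).
\]
For small $c$, this exceeds $n^{-\omega}$ in case (ii), which proves that case. In case (i) it is at least $n^{-1/4}$. The probability that no coset is entirely marked is then at most $\exp(-n^{3/4}/k)\le e^{-\sqrt n}$.

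In case (iii), $G$ is a vector space over $\mathbb{F}_2$. Let $Y$ count the entirely marked affine subspaces of dimension $r$. If $T,T'$ are independent and uniform among all affine subspaces of dimension $r$, then
\[
\PP(Y=0)\le\frac{\operatorname{Var}Y}{(\E Y)^2}\le\sum_{i=0}^r\PP(|T\cap T'|=2^i)\,\rho^{-2^i}.
\]
An intersection of size $2^i$ contains $i+1$ affinely independent points of $T$. There are at most $k^{i+1}$ such tuples. By symmetry, each lies in $T'$ with probability
\[
\frac kn\prod_{t=0}^{i-1}\frac{k-2^t}{n-2^t}\le\Big(\frac kn\Big)^{i+1}.
\]
Moreover, $2^i/(i+1)\le k/(r+1)$. So the $i$th term is at most $\big(k^2n^{-1}\rho^{-k/(r+1)}\big)^{i+1}$. For $L\le c\sqrt{\log n\log\log n}$, with $c$ small and $n$ large, we have $k^2\le n^{1/4}$ and
\[
\frac{Lk}{r+1}\log\frac1{p_0}\le\frac{4L^2}{\lambda\log_2(4L)}\log\frac1{p_0}\le\frac{\log n}4.
\]
Therefore $\PP(Y=0)\le\sum_{i\ge0}n^{-(i+1)/2}\le2n^{-1/2}$.
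\end{proof}

\section{Instability for Arbitrary Lengths and Masks}

Here an interval takes the place of the coset, and a discrete spline takes the place of its indicator.

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Put $s:=\lceil6L/\lambda\rceil$ and $r:=\lfloor c_1\sqrt{\log n}/L\rfloor$, where $c_1=c_1(\mu)$ is small. We take $c\le c_1$, so that $r\ge1$. The disc of radius $M$ is covered by $9\cdot4^r$ discs of radius $M2^{-r}$ centered in it. So some $a$ with $|a|\le M$ has $\PP(|d-a|\le M2^{-r})\ge36^{-r}$.

Call an interval of $rs$ pixels \emph{good} if all $rsL$ mask entries on it are within $M2^{-r}$ of $a$. This has probability at least $36^{-r^2sL}\ge n^{-1/4}$, by the choice of $c_1$. For large $n$ there are at least $n^{3/4}$ disjoint intervals of this length. Hence a good interval $T$ exists with probability at least $1-e^{-\sqrt n}$.

Let $\bb$ be the uniform probability vector on $s$ consecutive pixels. Let $\bv$ be its $r$-fold convolution, translated into $T$. Then
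\[
|\F\bv|=|\F\bb|^r,\qquad\nm{\bv}_\infty\le1,\qquad\nm{\bv}_2\ge(rs)^{-1/2}=\nm{\bb}_2/\sqrt r.
\]
Let $\Omega$ be the set of frequencies $k$ with $\operatorname{dist}(k/n,\mathbb{Z})<1/s$, so that $|\Omega|\le3n/s$. Outside $\Omega$,
\[
|(\F\bb)_k|=\frac{|\sin(\pi sk/n)|}{s|\sin(\pi k/n)|}\le\frac12.
\]
Thus $\nm{\ind_{\Omega^c}\F\bv}_{L^2}\le2^{1-r}\nm{\bb}_2\le2^{1-r}\sqrt r\nm{\bv}_2$. Since $T$ is good, $\nm{\D_\ell\bv-a\bv}_2\le M2^{-r}\nm{\bv}_2$. Consequently,
\begin{equation}\label{eq:leak}
\nm{\ind_{\Omega^c}\F\D_\ell\bv}_{L^2}\le3M\sqrt r\,2^{-r}\nm{\bv}_2\qquad(1\le\ell\le L).
\end{equation}

Require $\bu$ to vanish on $T$ and every $\F\D_\ell\bu$ to vanish on $\Omega$. These are at most $rs+3nL/s\le\lambda n$ conditions, so we may take $\bu$ from Lemma~\ref{lm:flat}. The vectors $\x_\pm:=\bu\pm\bv$ have the same norm and belong to $\Sm$ after normalization. The matrix $\x_+\x_+^*-\x_-\x_-^*=2(\bu\bv^*+\bv\bu^*)$ has trace norm $4\nm{\bu}_2\nm{\bv}_2$. Its image under $\mA$ is $4\re(\overline{U\bu}\,U\bv)$, which vanishes at the frequencies in $\Omega$. By~\eqref{eq:leak} and the Cauchy--Schwarz inequality,
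\[
\frac{\nm{\mA(\x_+\x_+^*-\x_-\x_-^*)}_1}{nL}\le3M^2\sqrt r\,2^{-r}\,\nm{\x_+\x_+^*-\x_-\x_-^*}_*.
\]
The theorem follows from the definition of $r$.
\end{proof}

\end{document}
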